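# Fused Ranking Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much AUC can be lost when several scoring rules are merged into a single one. Clémençon, Depecker and Vayatis (2013) proved that the Kendall median of consistent randomized scoring rules is consistent, provided that a noise condition holds and that an optimal rule is among the candidate medians. We remove both requirements and determine the best possible guarantee. We introduce the *fused consensus*, whose AUC regret is at most 3/2 times the average regret of the base rules, for every distribution and every number of rules. No deterministic aggregation method achieves a smaller constant, even for two rules. The best constant previously available was 2, which is also the exact constant of the Kendall median. An algorithm using 2m unlabeled points, with no complexity assumption, achieves any constant above 3/2 up to a remainder of order 1/m.

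**Keywords:** bipartite ranking, AUC criterion, rank aggregation, median ranking, bagging, isotonic regression, regret bounds

## 1. Introduction

Averaging and majority voting provide natural ways of combining regression estimates or classifiers. In bipartite ranking, a predictor matters only through the order it induces, and the choice of an aggregation method is less obvious. The RANKING FOREST algorithm of Clémençon et al. (2013) grows randomized ranking trees and returns their median for the Kendall distance. Its main guarantee, Theorem 16 of that paper, states that the median of a fixed number of AUC-consistent rules is AUC-consistent. It assumes that the posterior probability is continuously distributed and satisfies a noise condition with exponent $a\in(0,1)$, and that the class of candidate medians contains an optimal rule. The proof turns a regret $R$ for the base rules into a regret of order $R^{a/(1+a)}$, so more than a square root is lost. The empirical version also requires a VC major class. An analogue for ranking median regression, again under a distributional assumption, is given in Clémençon et al. (2018).

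The strongest distribution-free results we know of come from reductions of ranking to classification. Balcan et al. (2008) showed that sorting a finite set by number of wins at most doubles the regret of a pairwise classifier. For an ensemble, this procedure is the Borda count. Ailon and Mohri (2008) proved that 2 is optimal among deterministic procedures returning a permutation, and that randomized QuickSort achieves 1 in expectation.

Scoring rules, however, may have ties. We show that well-placed ties lower the deterministic constant from 2 to 3/2, and that 3/2 is optimal. The ties are produced by penalizing all pairwise differences of the Borda scores. This penalty is that of the clustered lasso (see Lin et al. 2019), and Masarotto and Varin (2012) used such a penalty to group teams in paired comparison models. Our contribution is the regret inequality, the universal penalty level that makes it optimal, the matching lower bound, and the finite-sample analysis.

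Notation is fixed in Section 2, and the fused consensus is defined in Section 3. Section 4 contains the main results, including a distribution-free analysis of the Kendall median itself. The algorithm and its guarantee are the subject of Section 5, and Section 6 concludes. Auxiliary facts and proofs are given in the Appendix.

## 2. Probabilistic Setup and AUC Regret

*The data.* Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$, where $\mathcal X$ is a Borel subset of $\mathbb R^q$, and let $(X',Y')$ be an independent copy. Write $\mu$ for the law of $X$, $\eta(x)=\mathbb P\{Y=+1\mid X=x\}$ and $p=\mathbb P\{Y=+1\}$. Our only standing assumption is $0<p<1$. The inner product and norm of $L^2(\mu)$ are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

*Rules and kernels.* A scoring rule is a measurable map $s:\mathcal X\to\mathbb R$. The following notion covers scoring rules, ensembles and pairwise classifiers at once.

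**Definition 1** (COMPARISON KERNEL) *A kernel is a measurable map $M:\mathcal X^2\to[-1,1]$ with $M(x,x')=-M(x',x)$. Its rank function and its* AUC *are*

$$r_M(x)=\tfrac12\,\mathbb E[M(x,X')],\qquad \mathrm{AUC}(M)=\mathbb E\Big[\tfrac{1+M(X,X')}{2}\ \Big|\ Y=+1,\ Y'=-1\Big].$$

*The kernel of a scoring rule $s$ is $\sigma_s(x,x')=\mathrm{sgn}(s(x)-s(x'))$, with $\mathrm{sgn}(0)=0$. We say that $M$ agrees with $s$ if $M(X,X')=\sigma_s(X,X')$ almost surely on $\{s(X)\ne s(X')\}$.*

Set $\ell_M=(1-M)/2$. We write $r_s$, $\ell_s$, $\mathrm{AUC}(s)$, and so on, for the quantities attached to $\sigma_s$. Thus $\mathrm{AUC}(s)$ is the usual criterion, with ties counted one half, and $r_s$ is the centered mid-rank.

For $g\in L^2(\mu)$, put $G(g)=\frac14\mathbb E|g(X)-g(X')|$. By antisymmetry,

$$\langle r_M,g\rangle=\tfrac14\,\mathbb E\big[M(X,X')(g(X)-g(X'))\big]\le G(g),\tag{1}$$

with equality if and only if $M$ agrees with $g$.

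*Regret.* Antisymmetry also gives

$$p(1-p)\big(\mathrm{AUC}(M)-\tfrac12\big)=\tfrac12\,\mathbb E[\eta(X)(1-\eta(X'))M(X,X')]=\langle r_M,\eta\rangle .$$

By (1), the maximum over all kernels is $\mathrm{AUC}^*=\mathrm{AUC}(\eta)$. Define the *regret* $R(M)=\mathrm{AUC}^*-\mathrm{AUC}(M)$, and let $L(M)=p(1-p)R(M)$. We obtain the classical expressions (see Clémençon et al. 2008)

$$L(M)=G(\eta)-\langle r_M,\eta\rangle=\mathbb E\big[(\eta(X)-\eta(X'))_+\,\ell_M(X,X')\big].\tag{2}$$

## 3. Aggregation of Scoring Rules by Fusion

A *profile* consists of scoring rules $s_1,\dots,s_B$ and nonnegative weights $w_b$ summing to one. Its Borda score and its average regret are

$$\bar r=\sum_{b=1}^B w_b\,r_{s_b},\qquad \bar R=\sum_{b=1}^B w_b\,R(s_b).$$

These are the rank function and the regret of the kernel $\sum_b w_b\sigma_{s_b}$. We put $\bar L=p(1-p)\bar R$.

### 3.1 The Fused Consensus

**Definition 2** (FUSED CONSENSUS) *For $z\in L^2(\mu)$ and $\lambda\in[0,1)$, let*

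$$\Phi_\lambda(z)=\mathop{\arg\min}_{s\in L^2(\mu)}\Big\{\tfrac12\|s-z\|^2+\lambda G(s)\Big\}.$$

*The fused consensus of a profile is $s^\circ=\Phi_{1/3}(\bar r)$. Equivalently, it minimizes*

$$\mathbb E\big[(s(X)-\bar r(X))^2\big]+\tfrac16\,\mathbb E|s(X)-s(X')|.$$

Like the Kendall median, $s^\circ$ depends only on the profile and on $\mu$. Its existence requires no assumption.

**Lemma 3** *The minimizer $\Phi_\lambda(z)$ exists and is unique in $L^2(\mu)$. Moreover, $s=\Phi_\lambda(z)$ if and only if $z=s+\lambda r_M$ for some kernel $M$ that agrees with $s$.*

### 3.2 The Piecewise Constant Case

For finitely many values, fusion reduces to isotonic regression. With equal weights, this is Proposition 2 of Lin et al. (2019). We need a weighted version in which the kernel is monotone. The existence of monotone comparison matrices with prescribed scores is a classical theme (see Joe 1988).

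**Lemma 4** *Let $z_0<\dots<z_K$ be real numbers and let $\nu_0,\dots,\nu_K$ be positive weights summing to one. Put $\rho_k=\frac12\sum_l\nu_l\,\mathrm{sgn}(k-l)$, and let*

$$g=\mathop{\arg\min}_{h_0\le\dots\le h_K}\ \sum_k\nu_k\,(h_k-z_k+\lambda\rho_k)^2.\tag{3}$$

*There is an antisymmetric matrix $A$ with entries in $[-1,1]$ such that $l\mapsto A_{kl}$ is nonincreasing, $A_{kl}=\mathrm{sgn}(g_k-g_l)$ whenever $g_k\ne g_l$, and*

$$z_k=g_k+\frac\lambda2\sum_l\nu_lA_{kl}\quad\text{for all }k.\tag{4}$$

Suppose that the base rules are piecewise constant, and that $\bar r(X)$ takes the value $z_k$ with probability $\nu_k>0$. By Lemmas 3 and 4 with $\lambda=1/3$, we have $s^\circ=g_k$ on $\{\bar r=z_k\}$. The fused consensus is therefore a ranking of the cells of the common subpartition of the base rules. It is obtained by a sort followed by the pool-adjacent-violators algorithm (Barlow et al., 1972).

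For instance, take two cells and base rules that order them strictly. The consensus separates the cells exactly when one order receives more than two thirds of the weight.

## 4. Consistency and Optimality of Aggregated Scoring Rules

### 4.1 The Optimal Regret Inequality

Our main result is the following.

**Theorem 5** (REGRET AND AGGREGATION) *For every distribution of $(X,Y)$ and every profile,*

$$\mathrm{AUC}^*-\mathrm{AUC}(s^\circ)\ \le\ \frac32\sum_{b=1}^Bw_b\big(\mathrm{AUC}^*-\mathrm{AUC}(s_b)\big).$$

*More generally, for every kernel $N$ and every $\lambda\in[0,1)$,*

$$R(\Phi_\lambda(r_N))\le C_\lambda\,R(N),\qquad C_\lambda=\max\Big\{\frac2{1+\lambda},\frac1{1-\lambda}\Big\}.$$

The choice $\lambda=0$ gives the factor 2 of Balcan et al. (2008). For a direct comparison, take $\mu$ uniform on a finite set, $N$ a tournament and $\eta$ the indicator of the positive items. With $\lambda=1/3$, the number of misordered positive–negative pairs, ties counting one half, is at most 3/2 times that of the tournament, whatever the labels.

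The next result shows that no method can do better, even with full knowledge of $\mu$.

**Theorem 6** (OPTIMALITY) *Let $\mu$ be non-atomic, let $B\ge2$, and take equal weights.*

*(i) There is a profile such that, for every scoring rule $s$, some $\eta$ gives $R(s)\ge\frac32\bar R>0$.*

*(ii) Let $C<3/2$ and $\varepsilon>0$. There is a profile of piecewise constant rules such that, for every scoring rule $s$, some $\eta$ for which $\eta(X)$ has a bounded density gives $0<\bar R\le\varepsilon$ and $R(s)>C\bar R$.*

A bounded density implies the noise condition of Clémençon et al. (2013) for every $a\in(0,1)$ (see their Remark 11). The constant thus remains optimal over the distributions they consider, and for arbitrarily accurate base rules.

**Remark 7** (ON TIES AND RANDOMIZATION) *Ties are necessary. If $s(X)$ is continuous, then a profile $(s_1,-s_1)$ with equal weights and $\eta=\frac12-r_s$ give $L(s)=2G(\eta)=2\bar L>0$. On the other hand, drawing one base rule at random achieves the constant 1 in expectation, although the rule drawn may be the worst of the profile. Theorem 5 bounds the regret of the rule actually returned, simultaneously for all $\eta$.*

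### 4.2 Randomized Scoring Rules

Let $\widehat s_n(\cdot,Z)$ be a scoring rule built from a training sample $\mathcal D_n$ and an independent random variable $Z$. Put

$$R_n=\mathbb E[R(\widehat s_n(\cdot,Z))\mid\mathcal D_n].$$

Following Clémençon et al. (2013), the rule is called AUC-consistent if $R_n\to0$ in probability, and strongly AUC-consistent if $R_n\to 0$ almost surely. A *forest* is the profile $\widehat s_n(\cdot,Z_1),\dots,\widehat s_n(\cdot,Z_B)$ with equal weights, where the $Z_b$ are i.i.d. copies of $Z$, independent of $\mathcal D_n$.

**Corollary 8** (DISTRIBUTION-FREE CONSISTENCY) *For every distribution and all $n,B\ge1$, the fused consensus of a forest satisfies*

$$\mathbb E[R(s^\circ)\mid\mathcal D_n]\le\tfrac32R_n .$$

*Hence consistency, strong consistency and rates of convergence are preserved, for any sequence $B=B_n$.*

This follows by taking conditional expectations in Theorem 5.

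### 4.3 The Kendall Median Revisited

The Kendall distance of Clémençon et al. (2013) can be written as $d_X(s,s')=\mathbb E|\ell_s(X,X')-\ell_{s'}(X,X')|$. An *$\varepsilon$-median* over a class $\mathcal S$ is a rule of $\mathcal S$ that minimizes $\sum_bw_bd_X(\cdot,s_b)$ over $\mathcal S$ up to an additive $\varepsilon\ge0$.

**Theorem 9** (KENDALL MEDIAN) *Let $\mathcal A$ be a σ-field of Borel subsets of $\mathcal X$ for which all the $s_b$ are measurable. For every distribution, any $\varepsilon$-median $\bar s$ over the $\mathcal A$-measurable rules satisfies*

$$R(\bar s)\le2\sum_{b=1}^Bw_b\min\{R(s_b),R(\bar s)\}+\frac{\varepsilon}{2p(1-p)}.$$

*In particular, exact medians satisfy $R(\bar s)\le2\bar R$, and the constant 2 cannot be lowered.*

This covers the median that defines RANKING FOREST, where $\mathcal A$ is generated by the common subpartition and the class need not contain an optimal rule. Constant-factor bounds for minimum feedback arc set orderings of finite tournaments go back to Balcan et al. (2006).

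The minimum in Theorem 9 yields a confidence amplification of the kind known for geometric medians (Minsker, 2015). If rules of total weight $\alpha>1/2$ have regret at most $\gamma$, an exact median satisfies $R(\bar s)\le2\alpha\gamma+2(1-\alpha)R(\bar s)$, that is, $R(\bar s)\le2\alpha\gamma/(2\alpha-1)$. Suppose now only that

$$\mathbb P\{R(\widehat s_n(\cdot,Z))\le\gamma_n\mid\mathcal D_n\}\ge\tfrac12+\kappa$$

for some $\kappa>0$ and $\gamma_n\to0$. By Hoeffding's inequality, the fraction of such rules in a forest is at least $(1+\kappa)/2$, except with probability $e^{-B\kappa^2/2}$. Therefore

$$\mathbb E[R(\bar s)\mid\mathcal D_n]\le(1+1/\kappa)\gamma_n+e^{-B\kappa^2/2}.$$

As $B_n\to\infty$, the median is consistent even though the base rule need not be.

**Remark 10** (ARBITRARY CLASSES) *The noise condition can also be deleted from the original theorem for an arbitrary class containing an optimal rule $s^*$. If $\eta(X)$ is continuous, (2) gives, for all $s$ and $u>0$,*

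$$2L(s)\le d_X(s,s^*)\le\mathbb P\{|\eta(X)-\eta(X')|\le u\}+2L(s)/u.$$

*As in the original proof, the triangle inequality gives $d_X(\bar s,s^*)\le2\sum_bw_bd_X(s_b,s^*)$. Hence $L(\bar s)\le\mathbb P\{|\eta(X)-\eta(X')|\le u\}+2\bar L/u$. Take conditional expectations, and let $n\to\infty$ and then $u\to0$.*

## 5. The FUSED RANKING FOREST Algorithm

In practice, $\mu$ is replaced by unlabeled data. Some care is needed, because the AUC is discontinuous at rules with ties.

> **FUSED RANKING FOREST**
>
> 1. **Input.** A profile $(s_b,w_b)_{b\le B}$, for instance randomized ranking trees, and $2m$ i.i.d. points $X'_1,\dots,X'_m,X''_1,\dots,X''_m$ with law $\mu$, independent of the profile.
>
> 2. **Rank averaging.** Define
> $$\widehat r(x)=\frac1{2m}\sum_{b=1}^Bw_b\sum_{i=1}^m\mathrm{sgn}\big(s_b(x)-s_b(X'_i)\big).$$
> Put $z_k=k/m-1/2$ for $0\le k\le m$. Let $k(x)$ be the smallest index minimizing $|z_k-\widehat r(x)|$.
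>
> 3. **Weighting.** Set
> $$\nu_k=\frac{\#\{i:k(X''_i)=k\}}{m+1}+\frac1{(m+1)^2}.$$
>
> 4. **Fusion.** Solve (3) with $K=m$ and $\lambda=1/3$. Output $s^\circ_m(x)=g_{k(x)}$.

The aggregation uses $2Bm$ evaluations of base rules and $O(Bm\log(m+1))$ further operations.

**Theorem 11** (EMPIRICAL CONSENSUS) *Fix $\mu$, a profile, $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\eta$,*

$$\sqrt{R(s_m^\circ)}\le\sqrt{\tfrac32\bar R}+12\sqrt{\frac{\log(3/\delta)}{p(1-p)\,m}}.$$

*If the profile is a forest, then*

$$\sqrt{\mathbb E[R(s^\circ_m)\mid\mathcal D_n]}\le\sqrt{\tfrac32R_n}+\frac{10}{\sqrt{p(1-p)\,m}}.$$

Squaring the second bound gives, for every $\theta>0$,

$$\mathbb E[R(s^\circ_m)\mid\mathcal D_n]\le\tfrac32(1+\theta)R_n+\frac{100\,(1+1/\theta)}{p(1-p)\,m}.$$

Consistency and strong consistency are thus preserved whenever $m=m_n\to\infty$. The choice $m=n$ preserves every rate down to $1/n$. The remainder does not depend on $B$, on the dimension, or on the complexity of the base rules.

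## 6. Conclusion

We have shown that the worst-case cost of merging scoring rules deterministically, without labels, is exactly a factor 3/2 on the AUC regret. This factor is attained by rank averaging followed by one isotonic regression, whereas the exact factor of the Kendall median is 2. Neither bound needs an assumption on the distribution. These results transfer guarantees from the base rules to their aggregate. They do not quantify the gain from bagging a particular tree-growing procedure, which calls for a separate analysis.

## Appendix A. Isotonic Calibration

The proofs compare a rule $t$ with the isotonic regression of $\eta$ on $t$, which corresponds to taking the convex hull of the ROC curve (Fawcett and Niculescu-Mizil, 2007). Properties (a)–(c) below are standard (Barlow et al., 1972). Property (d) is an $L^1$ form of an inequality of Narasimhan and Agarwal (2013). We prove all four.

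**Lemma 12** *For every $t\in L^2(\mu)$, there is $f\in L^2(\mu)$ such that:*

*(a) $f(X)\le f(X')$ almost surely on $\{t(X)\le t(X')\}$;*

*(b) $\langle t,\eta-f\rangle\le0$;*

*(c) $\mathbb E[\eta(X)\mid f(X)]=f(X)$;*

*(d) $\mathbb E|\eta(X)-f(X)|\le\sqrt{8L(f)}$.*

**Proof** The functions satisfying (a) form a convex cone $\mathcal K\subset L^2(\mu)$ containing $t$. It is closed, as is seen by passing to almost surely convergent subsequences. Let $f$ be the projection of $\eta$ on $\mathcal K$. Then (a) holds, and (b) follows from $f+t\in\mathcal K$.

Let $\varphi$ be bounded and Lipschitz. For small $|\theta|$, the map $v\mapsto v+\theta\varphi(v)$ is nondecreasing, so $f+\theta\varphi(f)\in\mathcal K$. Hence $\langle\varphi(f),\eta-f\rangle=0$, which gives (c).

For $u\in[0,1]$, let $I_u=\mathbb I\{\eta>u\}$. Using a regular conditional distribution, put $a_u(X)=\mathbb P\{\eta(X)>u\mid f(X)\}$ and $v_u=\mathbb E[a_u(X)(1-a_u(X))]$. By (c), $\eta-f=\int_0^1(I_u-a_u)\,du$. Since $\mathbb E|I_u(X)-a_u(X)|=2v_u$,

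$$\mathbb E|\eta(X)-f(X)|\le2\int_0^1v_u\,du.$$

Next, $(\eta(x)-\eta(x'))_+=\int_0^1I_u(x)(1-I_u(x'))\,du$. Conditioning on $(f(X),f(X'))$ in (2) gives

$$L(f)=\int_0^1\mathbb E\big[a_u(X)(1-a_u(X'))\,\ell_f(X,X')\big]du\ \ge\ \frac12\int_0^1v_u^2\,du.$$

For the inequality, bound both $a_u$ and $1-a_u$ below by $a_u(1-a_u)$, and use $\ell_f(x,x')+\ell_f(x',x)=1$. The Cauchy–Schwarz inequality now gives (d). ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 3

The case $\lambda=0$ is immediate, so let $\lambda>0$. Kernels form a bounded, closed, convex subset of $L^2(\mu\otimes\mu)$, which is therefore weakly compact. Its image under the bounded linear map $M\mapsto\lambda r_M$ is convex and closed in $L^2(\mu)$.

Let $\lambda r_M$ be the projection of $z$ on this image, and put $s=z-\lambda r_M$. Then $\langle s,r_N-r_M\rangle\le0$ for every kernel $N$. Taking $N=\sigma_s$ gives $G(s)\le\langle r_M,s\rangle$, so $M$ agrees with $s$ by (1). A decomposition of the stated form thus exists.

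Given any such decomposition and any $h\in L^2(\mu)$, (1) yields

$$\tfrac12\|h-z\|^2+\lambda G(h)\ \ge\ \tfrac12\|h-z\|^2+\lambda\langle r_M,h\rangle\ =\ \tfrac12\|s-z\|^2+\lambda G(s)+\tfrac12\|h-s\|^2 .$$

Hence $s$ is the unique minimizer. ∎

### B.2 Proof of Lemma 4

For $\gamma>0$, let $h^\gamma\in\mathbb R^{K+1}$ minimize the smooth, strongly convex function

$$\frac12\sum_k\nu_k(h_k-z_k)^2+\frac\lambda4\sum_{k,l}\nu_k\nu_l\sqrt{(h_k-h_l)^2+\gamma^2}.$$

With $\psi_\gamma(v)=v/\sqrt{v^2+\gamma^2}$, the first-order conditions are

$$z_k=h^\gamma_k+\frac\lambda2\sum_l\nu_l\,\psi_\gamma(h_k^\gamma-h_l^\gamma).$$

The map $v\mapsto v+\frac\lambda2\sum_l\nu_l\psi_\gamma(v-h_l^\gamma)$ is strictly increasing, so $h_k^\gamma$ increases with $k$. The antisymmetric matrix $A_{kl}^\gamma=\psi_\gamma(h_k^\gamma-h_l^\gamma)$ is therefore nonincreasing in $l$. Also, $|A^\gamma_{kl}|\le1$ and $|h_k^\gamma-z_k|\le\lambda/2$.

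Let $(h,A)$ be a limit point as $\gamma\to0$. Then $h$ is nondecreasing, and $A$ has all the stated properties with $h$ in place of $g$. By Lemma 3 on the space $(\{0,\dots,K\},\nu)$, we have $h=\Phi_\lambda(z)$.

For a nondecreasing vector $h'$, the equality case of (1) gives $G(h')=\sum_k\nu_k\rho_kh'_k$. On such vectors, the criterion defining $\Phi_\lambda(z)$ is thus half the criterion in (3) plus a constant. Hence $h=g$. ∎

### B.3 Proof of Theorem 5

By Lemma 3, the theorem is the case $\varepsilon=0$ of the following statement, since $C_{1/3}=3/2$. For the assertion on profiles, take $N=\sum_bw_b\sigma_{s_b}$.

**Lemma 13** *Let $N$ be a kernel, $\lambda\in[0,1)$, and $M$ a kernel that agrees with $t\in L^2(\mu)$. If $|r_N-t-\lambda r_M|\le\varepsilon$ almost everywhere, then, for every $\eta$,*

$$\sqrt{L(t)}\le\sqrt{C_\lambda L(N)}+\sqrt8\,C_\lambda\,\varepsilon .$$

**Proof** Put $\xi=r_N-t-\lambda r_M$, and take $f$ from Lemma 12. By (a), $f(X)>f(X')$ implies $t(X)>t(X')$ almost surely, so $M$ agrees with $f$. As $r_f$ is a bounded function of $f$, (1) and (c) give

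$$\langle r_N,f\rangle\le G(f)=\langle r_M,f\rangle=\langle r_f,f\rangle=\langle r_f,\eta\rangle .$$

Combining this with (b) and (d), we get

$$\begin{aligned}\langle r_N,\eta\rangle&=\langle r_N,f\rangle+\langle t,\eta-f\rangle+\lambda\langle r_M,\eta-f\rangle+\langle\xi,\eta-f\rangle\\&\le(1-\lambda)\langle r_f,\eta\rangle+\lambda\langle r_M,\eta\rangle+\varepsilon\sqrt{8L(f)}.\end{aligned}$$

Set $T=(1-\lambda)L(f)+\lambda L(M)$. By (2), the last inequality reads

$$T\le L(N)+\varepsilon\sqrt{8L(f)}.\tag{5}$$

We now compare $(1-\lambda)\ell_f+\lambda\ell_M$ with $\ell_t$ at almost every pair $(x,x')$.

- If $t(x)<t(x')$, then $\ell_t=1$, $\ell_M=1$ and, by (a), $\ell_f\ge1/2$. The combination is at least $(1+\lambda)/2$.
- If $t(x)=t(x')$, then $\ell_t=1/2$ and, by (a), $\ell_f\ge1/2$. The combination is at least $(1-\lambda)/2$.
- If $t(x)>t(x')$, then $\ell_t=0$.

In every case, $\ell_t\le C_\lambda((1-\lambda)\ell_f+\lambda\ell_M)$. Hence $L(t)\le C_\lambda T$ by (2).

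Finally, $L(f)\le T/(1-\lambda)\le C_\lambda T$, so (5) gives $T\le L(N)+\varepsilon\sqrt{8C_\lambda T}$. It follows that $\sqrt T\le\sqrt{L(N)}+\varepsilon\sqrt{8C_\lambda}$. Multiplying by $\sqrt{C_\lambda}$ completes the proof. ∎

### B.4 Proof of Theorem 6

*Construction of the profile.* We seek a profile with $\bar r=r_{t_0}/3$, where $t_0(X)$ is continuous. Couplings of uniform variables with a uniform sum are known to exist (see Mao et al. 2019), and we give an explicit one.

Since $\mu$ is non-atomic, there is $V:\mathcal X\to[0,1]$ such that $V(X)$ is uniform. Its binary digits yield i.i.d. letters $\omega_1(X),\omega_2(X),\ldots$ in $\{1,2,3\}$, with probabilities $\pi=(\frac14,\frac12,\frac14)$. Consider three orders on the letters, with their rank functions under $\pi$:

| $j$ | order | $(c_j(1),c_j(2),c_j(3))$ |
|---|---|---|
| 0 | $1\prec2\prec3$ | $(-3,0,3)/8$ |
| 1 | $1\prec3\prec2$ | $(-3,2,-1)/8$ |
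| 2 | $2\prec1\prec3$ | $(1,-2,3)/8$ |

Note that $c_1+c_2=\frac23c_0$. Let $\tau_j(i)\in\{0,1,2\}$ be the position of letter $i$ in order $j$, counted from the bottom, and put $t_j=\sum_{k\ge1}4^{-k}\tau_j(\omega_k)$. This rule orders letter sequences lexicographically, and $t_j(X)$ is continuous. Splitting according to the first letter at which two sequences differ gives

$$r_{t_j}=\sum_{k\ge1}\pi(\omega_1)\cdots\pi(\omega_{k-1})\,c_j(\omega_k).$$

Hence $r_{t_1}+r_{t_2}=\frac23r_{t_0}$. Both the pair $(t_1,t_2)$ and the triple $(t_0,t_0,-t_0)$ have Borda score $r_{t_0}/3$. Every $B\ge2$ is a sum of twos and threes, so concatenation gives a profile of size $B$ with $\bar r=r_{t_0}/3$.

*Proof of (i).* For any rule $s$, let $F$ be the distribution function of $s(X)$. Then $r_s+\frac12$ is the midpoint of $[F(s-),F(s)]$. A point drawn uniformly from $[F(s(X)-),F(s(X))]$ is uniform on $[0,1]$. By Jensen's inequality, $\|r_s\|^2\le1/12$, with equality when $s(X)$ is continuous.

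Fix $s$ and put $y=r_{t_0}-2r_s$. Since $\sigma_s$ agrees with $r_s$, (1) gives $\langle r_{t_0},r_s\rangle\le G(r_s)=\|r_s\|^2$. Consequently,

$$\|y\|^2=\tfrac1{12}-4\langle r_{t_0},r_s\rangle+4\|r_s\|^2\ge\tfrac1{12},\qquad G(y)=\langle r_y,y\rangle\le\frac{\|y\|}{\sqrt{12}}\le\|y\|^2 .$$

The function $y$ is centered and $|y|\le3/2$. Thus $\eta=\frac12+y/3$ is a posterior probability with $p=1/2$. By (2),

$$3L(s)=G(y)-\langle r_s,y\rangle,\qquad 3\bar L=G(y)-\tfrac13\langle r_{t_0},y\rangle .$$

It follows that

$$3\,(2L(s)-3\bar L)=\|y\|^2-G(y)\ge0.$$

Moreover, $|y(X)-y(X')|\le3$ implies $G(y)\ge\frac1{12}\mathbb E(y(X)-y(X'))^2=\|y\|^2/6\ge1/72$. By (1), $\bar L\ge\frac29G(y)\ge1/324$. This proves (i).

*Proof of (ii).* Choose $\theta\in(0,1)$ with $\theta^2<\varepsilon$. Partition $\mathcal X$ into sets $W_-,W,W_+$ with $\mu(W)=\theta$ and $\mu(W_\pm)=(1-\theta)/2$. Build the profile above for $\mu(\cdot\mid W)$. Its rules take values in $[-1,1]$, and we extend them by $\pm2$ on $W_\pm$.

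Given $s$, choose $\eta$ on $W$ by applying (i) to the restriction of $s$. Set $\eta=0$ on $W_-$ and $\eta=1$ on $W_+$, so that $p=1/2$. In (2), the base rules incur a loss only on $W\times W$, and the loss of $s$ elsewhere is nonnegative. Therefore

$$L(s)\ge\tfrac32\bar L,\qquad \theta^2/324\le\bar L\le\theta^2/4.\tag{6}$$

Truncate the series defining the base rules after $J$ terms. The rules become piecewise constant. Their kernels change only on pairs sharing their first $J$ letters, a set of probability at most $(3/8)^J$. Also replace $\eta$ by

$$\eta_J=\frac{\lfloor J\eta\rfloor+V}{J+1}\in[0,1],$$

where $V(X)$ is uniform under $\mu$. Then $|\eta_J-\eta|\le2/(J+1)$. For any Borel set $E$,

$$\mathbb P\{\eta_J(X)\in E\}\le\sum_{j=0}^J\mathbb P\Big\{\frac{j+V(X)}{J+1}\in E\Big\}\le(J+1)\,\mathrm{Leb}(E),$$

so $\eta_J(X)$ has a bounded density. By (2), the two modifications change $L(s)$, $\bar L$ and $p$ by $O(1/J)$, uniformly in $s$. In view of (6), a large enough $J$, depending only on $C$, $\varepsilon$ and $\theta$, gives (ii). ∎

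### B.5 Proof of Theorem 9

Let $\tilde\eta$ be the conditional expectation of $\eta$ given $\mathcal A$ under $\mu$, and define $\tilde L$ by (2) with $\tilde\eta$ in place of $\eta$. If $s$ is $\mathcal A$-measurable, so is $r_s$. Hence $L(s)=\tilde L(s)+\beta$, where $\beta=G(\eta)-G(\tilde\eta)=L(\tilde\eta)\ge0$.

For $u\in[0,1]$, let $\Gamma_u=\{\tilde\eta>u\}$, and consider the $\mathcal A$-measurable rule $s^u=\arctan\bar s+4\,\mathbb I_{\Gamma_u}$. It orders pairs as $\bar s$ does within $\Gamma_u$ and within $\Gamma_u^c$, while $\ell_{s^u}=0$ on $\Gamma_u\times\Gamma_u^c$. Thus

$$\begin{aligned}d_X(s^u,s_b)-d_X(\bar s,s_b)&=2\int_{\Gamma_u\times\Gamma_u^c}\big(\ell_{s_b}-|\ell_{\bar s}-\ell_{s_b}|\big)\,d\mu^{\otimes2}\\&=2\int_{\Gamma_u\times\Gamma_u^c}\big(2\min\{\ell_{s_b},\ell_{\bar s}\}-\ell_{\bar s}\big)\,d\mu^{\otimes2}.\end{aligned}$$

The weighted sum over $b$ is at least $-\varepsilon$. Integrating over $u$ produces the factor $(\tilde\eta(x)-\tilde\eta(x'))_+$. Since the integral of a minimum is at most the minimum of the integrals,

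$$\tilde L(\bar s)\le2\sum_bw_b\min\{\tilde L(s_b),\tilde L(\bar s)\}+\varepsilon/2 .$$

Adding $\beta$ on the left and $2\beta$ on the right, then dividing by $p(1-p)$, gives the inequality.

For sharpness, take two equally likely points with $\eta=0$ and $\eta=1$. Let $k$ rules order them correctly and $k+1$ rules reverse them, with equal weights. The unique median ranking reverses them, so $R(\bar s)/\bar R=(2k+1)/(k+1)\to2$. ∎

### B.6 Proof of Theorem 11

We show that $s_m^\circ$ satisfies the hypothesis of Lemma 13 under the true marginal $\mu$.

*Deterministic step.* Let $D_b$ be the uniform distance between the distribution function of $s_b(X)$ and its empirical version based on the $X_i'$. Put $D'=\sum_bw_bD_b$. Define $D''$ in the same way for $k(X)$ and the $X_i''$, the map $k(\cdot)$ being held fixed. A mid-rank is the average of a distribution function and its left limit, so

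$$|\bar r(x)-z_{k(x)}|\le D'+\frac1{2m}.$$

Take $A$ from Lemma 4. The kernel $M(x,x')=A_{k(x)k(x')}$ agrees with $s_m^\circ$. With $\nu_l^0=\mu\{x:k(x)=l\}$, Equation (4) gives

$$\bar r(x)-s_m^\circ(x)-\tfrac13r_M(x)=\bar r(x)-z_{k(x)}+\frac16\sum_l(\nu_l-\nu_l^0)A_{k(x)l}.$$

The vector $\nu$ is a mixture of the empirical law of the $k(X_i'')$ and the uniform law, the latter having weight $1/(m+1)$. The partial sums of $\nu-\nu^0$ are therefore at most $D''+1/m$ in absolute value, and the full sum is zero. Each row of $A$ is monotone, with total variation at most 2. Summation by parts bounds the absolute value of the last sum by $2(D''+1/m)$.

Lemma 13 now applies with $\lambda=1/3$ and gives, for all $\eta$,

$$\sqrt{L(s_m^\circ)}\le\sqrt{\tfrac32\bar L}+3\sqrt2\,\varepsilon,\qquad\varepsilon=D'+\frac{D''}3+\frac5{6m}.\tag{7}$$

*Probabilistic step.* The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P\{D_b>v\}\le2e^{-2mv^2}$ for $v>0$. The same bound holds for $D''$, conditionally on the first sample. Integration gives $\mathbb ED_b^2\le1/m$ and $\mathbb E(D'')^2\le1/m$. By convexity, $\mathbb E(D')^2\le1/m$.

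Changing one $X_i'$ changes $D'$ by at most $1/m$. The bounded differences inequality (McDiarmid, 1989) then gives $\mathbb P\{D'>m^{-1/2}+v\}\le e^{-2mv^2}$.

Let $u=\sqrt{\log(3/\delta)/m}\ge m^{-1/2}$. With probability at least $1-\delta$, both $D'\le u+u/\sqrt2$ and $D''\le u/\sqrt2$. On this event, which does not involve $\eta$,

$$3\sqrt2\,\varepsilon\le3\sqrt2\Big(1+\frac1{\sqrt2}+\frac1{3\sqrt2}+\frac56\Big)u\le12u.$$

Dividing (7) by $\sqrt{p(1-p)}$ proves the first assertion.

For every fixed profile, Minkowski's inequality gives $(\mathbb E\varepsilon^2)^{1/2}\le13/(6\sqrt m)$, and $3\sqrt2\cdot13/6<10$. The second assertion follows by taking $L^2$ norms in (7) conditionally on $\mathcal D_n$, and using $\mathbb E[\bar R\mid\mathcal D_n]=R_n$. ∎

## References

N. Ailon and M. Mohri. An efficient reduction of ranking to classification. In *Proceedings of COLT*, 2008.

M.-F. Balcan, A. Beygelzimer, J. Langford, and G.B. Sorkin. Robust reductions from ranking to classification. IBM Research Report RC24129, 2006.

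M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G.B. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 72:139–153, 2008.

R.E. Barlow, D.J. Bartholomew, J.M. Bremner, and H.D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *The Annals of Statistics*, 36(2):844–874, 2008.

S. Clémençon, M. Depecker, and N. Vayatis. Ranking forests. *Journal of Machine Learning Research*, 14:39–73, 2013.

S. Clémençon, A. Korba, and E. Sibony. Ranking median regression: learning to order through local consensus. In *Proceedings of ALT*, 2018.

T. Fawcett and A. Niculescu-Mizil. PAV and the ROC convex hull. *Machine Learning*, 68:97–106, 2007.

H. Joe. Majorization, entropy and paired comparisons. *The Annals of Statistics*, 16(2):915–925, 1988.

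M. Lin, Y.-J. Liu, D. Sun, and K.-C. Toh. Efficient sparse semismooth Newton methods for the clustered lasso problem. *SIAM Journal on Optimization*, 29(3):2026–2052, 2019.

T. Mao, B. Wang, and R. Wang. Sums of standard uniform random variables. *Journal of Applied Probability*, 56(3):918–936, 2019.

G. Masarotto and C. Varin. The ranking lasso and its application to sport tournaments. *The Annals of Applied Statistics*, 6(4):1949–1970, 2012.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18(3):1269–1283, 1990.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21(4):2308–2335, 2015.

H. Narasimhan and S. Agarwal. On the relationship between binary classification, bipartite ranking, and binary class probability estimation. In *Advances in Neural Information Processing Systems*, pages 2913–2921, 2013.
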